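# KY FAN MINIMAX INEQUALITIES FOR SET-VALUED MAPPINGS WITHOUT QUASICONCAVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, using persistent homology, the Hopf trace formula and nonlinear scalarization, we study the Ky Fan minimax inequality for continuous compact-valued mappings when quasiconcavity is dropped. For real values and a compact convex domain of dimension $d$, the error is at most the total length of $d$ homology bars of a single payoff function, one in each degree. This bound is sharp for all bar lengths, and the inequality, summed over all degrees, extends to locally convex spaces. When finitely many players take $r$ continuous statistics as given, $r$ bars suffice for all of them together. For values ordered by a solid cone and finite-dimensional domains, we determine exactly which compact systems of vanishing conditions on the homology of level sets imply the inequality. For cone-quasiconcave mappings into $R^n$, every continuous increasing scalarization satisfies the inequality up to $n-1$ bars of the weakly maximal frontier.

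**Key Words and Phrases:** Ky Fan minimax inequality, set-valued mapping, persistent homology, nonconcave game, Shapley-Folkman lemma, vector optimization.

**2020 Mathematics Subject Classification:** 49J35, 90C47, 47H10, 55N31, 91A10.

## 1. Introduction

The minimax inequality of Ky Fan [10] lies behind many existence theorems for equilibria, variational inequalities and fixed points. Its essential assumption on the payoff, besides semicontinuity, is that the upper level sets in the second variable are convex. Two ways of relaxing convexity are classical. Eilenberg and Montgomery [9], Debreu [8] and McClendon [18] replaced convex sets by acyclic or contractible ones; see also [3]. These theorems give no error estimate when their hypotheses fail. Starr [22], Aubin and Ekeland [1], and Bi and Tang [4] allowed nonconvex data coupled through sums, and bounded the error by a distance to the convex hull. That distance may be large even when the true error is zero.

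For vector-valued functions, Ferro [11] proved minimax theorems under cone-convexity assumptions, and Li and Wang [16] studied inequalities of Ky Fan type. Chen [7] and Chang et al. [5] replaced the linear structure of the domain by generalized convexity structures.

Set-valued minimax inequalities were investigated by Li et al. [14, 15], by Zhang and Li [25, 26] and, on dense sets, by Zhang [24]. Our starting point is [26]. There a scalar set-valued inequality is transferred to vector values by two scalarization functions. One of them requires convex level sets ($S$-quasiconcavity), and the other requires the stronger property of proper $S$-quasiconcavity. This leaves open how much the level sets really have to satisfy, and what is lost when they do not.

We answer these questions in terms of homology. As $t$ decreases, holes appear in the set $\{g>t\}$ and are later filled. The range of levels during which a $k$-dimensional hole survives is called a bar of degree $k$ of $g$. For continuous compact-valued mappings on compact convex sets, we prove the following.

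(a) For a real-valued $f$ on a domain of dimension $d$, there is a point $\bar x$ such that the interval from $f(\bar x,\bar x)$ to $\max f(\bar x,\cdot)$ is covered, up to endpoints, by bars of $f(\bar x,\cdot)$, at most one of each degree $k<d$ (Theorem 3.5). The resulting error bound is sharp (Example 3.6).

(b) If finitely many players take $r$ continuous statistics of the strategy profile as given, then at some profile all but $r$ of them maximize exactly, and the others lose at most $r$ bars in total (Theorem 3.3). This is a topological counterpart of the Shapley-Folkman estimates, and the statistics need not be sums.

(c) For vector values and domains of dimension at most $d$, a compact system of vanishing conditions on the homology of level sets implies the Ky Fan inequality if and only if it contains a descending chain with one condition in each degree $k<d$ (Theorem 4.2). In locally convex spaces we obtain versions with error terms of three theorems of [26] (Theorem 4.4).

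(d) For $S$-quasiconcave mappings into an $n$-dimensional space, any continuous increasing scalarization can be used. The error is at most $n-1$ bars, computed from the attainable outcomes alone (Theorem 4.6).

Building a chain map cell by cell and taking its trace is a classical method; compare [9]. Selection theorems for prescribed filtrations are due to Shchepin and Brodsky [20], and homological selection theorems to Banakh and Cauty [2] and Valov [23]. Lemma 3.1 and the sufficiency half of Theorem 4.2 are close to these results. Errors that accumulate degree by degree also occur in the approximate nerve theorem [13]. To our knowledge, the new points are the levels read off from an arbitrary payoff, the sharing of degrees among players, the converse statements, and the reduction to the frontier.

Section 2 collects definitions and auxiliary facts. Section 3 treats scalar set-valued mappings and games. Section 4 treats mappings with values in an ordered vector space.

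## 2. Preliminaries

In what follows, $X$ and $V\neq\{0\}$ are real Hausdorff topological vector spaces, $S\subset V$ is a pointed closed convex cone, and $e\in\mathrm{int}S$ is fixed. We write $z\le z'$ when $z'-z\in S$. The symbols $X_0$, $Y$ and $Y_i$ denote nonempty compact convex sets in such spaces, with $X_0\subset X$. A set-valued mapping is called *continuous* if it is upper and lower semicontinuous and has nonempty compact values.

**Definition 2.1.** For $A\subset V$, put
$$\mathrm{Max}A=\{z\in A: A\cap(z+S)=\{z\}\},\qquad \mathrm{Max_w}A=\{z\in A: A\cap(z+\mathrm{int}S)=\emptyset\},$$
and $\mathrm{Min}A=-\mathrm{Max}(-A)$. For $a\in V$, the scalarization functions of [12] are
$$h_{ea}(z)=\max\{t: a+te\le z\},\qquad \xi_{ea}(z)=\min\{t: z\le a+te\}.$$

**Definition 2.2.** Let $F:X_0\times X_0\to2^V$. The mapping $F(x,\cdot)$ is *$S$-quasiconcave* [17] if $\{y: z\in F(x,y)-S\}$ is convex for every $z\in V$. The *open level sets* of $F$ are
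$$L(x,z)=\{y\in X_0: z\in F(x,y)-\mathrm{int}S\}.$$

If $F(x,\cdot)$ is $S$-quasiconcave, then $L(x,z)$ is convex, being the nested union of the convex sets $\{y:z+te\in F(x,y)-S\}$, $t>0$.

**Lemma 2.3.** (See [26, Section 2].) Let $F:X_0\times X_0\to 2^V$ be continuous.

(i) The functions $h_{ea}$ and $\xi_{ea}$ are continuous and increasing. Moreover, $h_{ea}(z)>t$ iff $z\in a+te+\mathrm{int}S$.

(ii) The maximum of a continuous set-valued mapping with values in $R$ is a continuous function.

(iii) The sets $F(x,X_0)$, $\bigcup_xF(x,x)$ and $\bigcup_x\mathrm{Max_w}F(x,X_0)$ are nonempty and compact.

(iv) Every nonempty compact $A\subset V$ satisfies $A\subset\mathrm{Min}A+S$ and $A\subset\mathrm{Max}A-S$.

Fix any coefficient field. We denote reduced singular homology by $\tilde H_k$, $k\ge0$, with $\tilde H_k(\emptyset)=0$. We write
$$U\subset_kU'$$
if $U\subset U'$ and the inclusion induces the zero map on $\tilde H_k$. This relation is preserved when $U$ is made smaller or $U'$ larger. The singular chain complex of $Y$ is $\mathcal S(Y)$, and $|c|$ is the union of the images of the simplices occurring in a chain $c$. A chain map is *augmented* if it preserves the sum of the coefficients of $0$-chains. For standard facts about homology we refer to [19, 21].

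**Definition 2.4.** Let $g:Y\to R$ be continuous and $s\le t$. The open interval $(s,t)$ is *$k$-persistent* for $g$ if there are no $s',t'$ with
$$s<s'\le t'<t\quad\text{and}\quad\{g>t'\}\subset_k\{g>s'\}.$$
Let $b_k(g)$ be the supremum of the lengths of the $k$-persistent intervals, and put
$$\tau_0(g)=\max g,\qquad \tau_{k+1}(g)=\min\{s\le\tau_k(g):(s,\tau_k(g))\text{ is $k$-persistent}\}.$$

The minimum exists. Indeed, the empty interval is $k$-persistent, an increasing union of $k$-persistent intervals is $k$-persistent, and all such intervals lie in $[\min g,\max g]$. The sequence $\tau_k(g)$ is nonincreasing, and
$$\max g-\tau_r(g)\le b_0(g)+\dots+b_{r-1}(g).\tag{1}$$
If $g$ is quasiconcave, all $b_k(g)$ vanish. For finite-dimensional $Y$, the number $b_k(g)$ is the length of the longest bar of degree $k$ in the reduced barcode of $g$; see [6]. Our proofs use only Definition 2.4.

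**Lemma 2.5.** Let $g:Y\to R$ be continuous.

(i) If $s<\tau_{k+1}(g)$, then $\{g>t\}\subset_k\{g>s\}$ for some $t\in(s,\tau_k(g))$.

(ii) If $s\le t<\tau_k(g)$ and $\{g>t\}\subset_k\{g>s\}$, then $\tau_{k+1}(g)\ge s$.

(iii) Each $\tau_k$ is lower semicontinuous with respect to the supremum norm.

*Proof.* Statement (i) holds because $(s,\tau_k(g))$ is not $k$-persistent. Statement (ii) holds because $(\tau_{k+1}(g),\tau_k(g))$ is $k$-persistent.

We prove (iii) by induction, the case $k=0$ being clear. Let $s<\tau_{k+1}(g)$ and take $t$ from (i). If $\|g'-g\|\le\eta$, then
$$\{g'>t+\eta\}\subset\{g>t\}\subset_k\{g>s\}\subset\{g'>s-\eta\}.$$
For small $\eta$, the induction hypothesis gives $t+\eta<\tau_k(g')$. Hence $\tau_{k+1}(g')\ge s-\eta$ by (ii). □

**Lemma 2.6.** (i) Let $\dim Y=d<\infty$, and let $U,U'$ be open in $Y$. Then $\tilde H_k(U)=0$ for $k\ge d$. If $\overline U\subset U'$, the image of $\tilde H_k(U)$ in $\tilde H_k(U')$ is finite-dimensional for every $k$.

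(ii) Let $U_1,\dots,U_d$ be open in $I=[-1,1]$, and let $U=\{y\in I^d: y_j\in U_j\text{ for some }j\}$. If $\tilde H_k(U)\ne0$, then exactly $k+1$ of the $U_j$ are nonempty. If some $U_j$ is a nonempty interval, then $U$ is acyclic.

(iii) Let $A$ be a finite-dimensional compact convex set, and let $G:Y\times A\to R$ be continuous and quasiconcave in the first variable. Then $G$ and $\psi(a)=\max_yG(y,a)$ have the same $k$-persistent intervals for every $k$.

*Proof.* (i) If $\rho:R^d\to Y$ is a retraction, then $U$ is a retract of the open set $\rho^{-1}(U)\subset R^d$, whose reduced homology vanishes in degrees $k\ge d$. Moreover, $Y$ is homeomorphic to a simplex, so a fine triangulation has a finite subcomplex lying between $U$ and $U'$.

(ii) We may assume $U\neq\emptyset$, so that $\tilde H_k(U)\cong H_{k+1}(I^d,U)$. The pair $(I^d,U)$ is the product of the pairs $(I,U_j)$. The homology of $(I,U_j)$ is concentrated in degree $0$ if $U_j=\emptyset$, and in degree $1$ otherwise. It vanishes if $U_j$ is a nonempty interval. Both claims follow from the Künneth formula.

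(iii) The projection $\{G>t\}\to\{\psi>t\}$ has convex fibres and admits local sections with constant $Y$-component. A partition of unity gives a global section. Moving linearly in each fibre shows that the projection is a homotopy equivalence. These projections commute with the inclusions between levels. □

**Theorem 2.7.** (Acyclic carrier theorem [19].) Let $\mathcal S'$ be the chain complex spanned by a family of singular simplices which is closed under taking faces. Let $K$ be a finite cell complex. To each simplex $u$ of the family assign a nonempty acyclic subcomplex $B(u)\subset K$, so that $B(u')\subset B(u)$ when $u'$ is a face of $u$. Then there is an augmented chain map $\alpha$ from $\mathcal S'$ to the cellular chains of $K$ such that each $\alpha(u)$ is a chain in $B(u)$.

**Theorem 2.8.** (Hopf trace formula [19].) If $\Theta$ is an augmented self-map of the cellular chain complex of a nonempty finite acyclic complex, then $\sum_k(-1)^k\mathrm{tr}\,\Theta_k=1$.

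## 3. Ky Fan minimax inequalities for scalar set-valued mappings and games

Divide $[0,1]$ into $M$ equal intervals, and let $\mathcal C$ be the resulting cellular chain complex. Then $\mathcal C^{\otimes m}$ is the cellular chain complex of the cubical grid on $[0,1]^m$. Cubes carry the maximum distance, so each cell has diameter at most $1/M$.

**Lemma 3.1.** Let $g:[0,1]^m\times Y\to R$ be continuous. Put $g_p=g(p,\cdot)$ and
$$W_k(q,\varepsilon)=\bigcup_{|p-q|<\varepsilon}\{g_p>\tau_k(g_p)-\varepsilon\}.$$
For every $\varepsilon>0$ and all sufficiently large $M$, there is an augmented chain map $c:\mathcal C^{\otimes m}\to\mathcal S(Y)$ such that $|c(\sigma)|\subset W_k(q,\varepsilon)$ for every $k$-cell $\sigma$ and every $q\in\sigma$.

*Proof.* Note that $W_k(q,\delta)\subset W_k(q',\delta+\delta')$ when $|q-q'|\le\delta'$.

First, we show that for all $k$ and $\eta>0$ there is $\delta\in(0,\eta]$ such that
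$$W_k(q,\delta)\subset_kW_{k+1}(q,\eta)\qquad\text{for all }q.\tag{2}$$
For each $p$, Lemma 2.5 (i) gives $t<\tau_k(g_p)$ with $\{g_p>t\}\subset_k\{g_p>\tau_{k+1}(g_p)-\eta\}$. By Lemma 2.5 (iii) and the norm continuity of $p\mapsto g_p$, there is $\delta_p\in(0,\eta]$ with $W_k(p,2\delta_p)\subset\{g_p>t\}$. Cover the cube by finitely many balls $\{q:|q-p|<\delta_p\}$, and let $\delta$ be the least of their radii. For $q$ in the ball about $p$,
$$W_k(q,\delta)\subset W_k(p,2\delta_p)\subset_k\{g_p>\tau_{k+1}(g_p)-\eta\}\subset W_{k+1}(q,\eta).$$
This proves (2).

Second, use (2) in descending order of $k$ to choose $0<\varepsilon_0\le\dots\le\varepsilon_m=\varepsilon/2$ with
$$W_k(q,2\varepsilon_k)\subset_kW_{k+1}(q,\varepsilon_{k+1})\qquad\text{for all }q\text{ and }k<m.$$
Let $1/M\le\varepsilon_0$, and pick a point $q_\sigma$ in each cell $\sigma$. We define $c(\sigma)$ by induction on $k=\dim\sigma$, as a chain in $W_k(q_\sigma,\varepsilon_k)$.

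For a vertex $p$, let $c(p)$ be a maximizer of $g_p$. For a $(k+1)$-cell $\sigma$, the chain $c(\partial\sigma)$ is a reduced $k$-cycle in $W_k(q_\sigma,2\varepsilon_k)$. It therefore bounds a chain in $W_{k+1}(q_\sigma,\varepsilon_{k+1})$, which we take as $c(\sigma)$. Finally, $W_k(q_\sigma,\varepsilon_k)\subset W_k(q,\varepsilon)$ for all $q\in\sigma$. □

**Lemma 3.2.** Let $c:\mathcal C^{\otimes r}\to\mathcal S(Y)$ be an augmented chain map, and let $\Phi:Y\to[0,1]^r$ be continuous. Then there are a cell $\sigma$ and a point $x\in|c(\sigma)|$ such that $|\Phi(x)-q|\le2/M$ for all $q\in\sigma$.

*Proof.* Let $\mathcal S'$ be spanned by the singular simplices of the cube whose images have diameter at most $1/M$. Barycentric subdivision is an augmented chain map and does not enlarge supports. After subdividing enough times, we may thus assume that $\Phi_\#c$ takes values in $\mathcal S'$.

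For a simplex $u$ of $\mathcal S'$, let $B(u)$ be the smallest box with grid vertices that contains the image of $u$. Every point of $B(u)$ is within $2/M$ of every point of that image. Take $\alpha:\mathcal S'\to\mathcal C^{\otimes r}$ from Theorem 2.7.

By Theorem 2.8, some cell $\sigma$ has a nonzero coefficient in $\alpha\Phi_\#c(\sigma)$. Hence $\sigma\subset B(\Phi\circ u)$ for some simplex $u$ occurring in $c(\sigma)$. Any point $x$ in the image of $u$ has the required property. □

We now prove the basic existence theorem. In it, $\Phi$ lists $r$ statistics of the strategy profile, and player $i$ reacts to those with indices in $O_i$.

**Theorem 3.3.** Let $Y=Y_1\times\dots\times Y_N$, and let $O_1,\dots,O_N\subset\{1,\dots,r\}$. Assume that:

(i) $\Phi:Y\to[0,1]^r$ is continuous;

(ii) each $g_i:[0,1]^{O_i}\times Y_i\to R$ is continuous.

For $x\in Y$, put $g_i^x=g_i(\Phi(x)|_{O_i},\cdot)$. Then there exist $\bar x\in Y$ and pairwise disjoint sets $J_i\subset O_i$ such that
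$$g_i^{\bar x}(\bar x_i)\ \ge\ \tau_{|J_i|}(g_i^{\bar x})\ \ge\ \max g_i^{\bar x}-\sum_{k<|J_i|}b_k(g_i^{\bar x}),\qquad i=1,\dots,N.\tag{3}$$

*Proof.* Fix $\varepsilon>0$. Choose $M\ge1/\varepsilon$ so large that Lemma 3.1 provides a chain map $c_i:\mathcal C^{\otimes O_i}\to\mathcal S(Y_i)$ for each $g_i$.

First, we distribute the directions of a cell among the players. For $l\ge1$, define $\Delta_l:\mathcal C\to\mathcal C^{\otimes l}$ on vertices and edges by
$$\Delta_l(a)=a^{\otimes l},\qquad \Delta_l[a,a']=\sum_{\nu=1}^l(a')^{\otimes(\nu-1)}\otimes[a,a']\otimes a^{\otimes(l-\nu)}.$$
The boundary of the sum telescopes to $(a')^{\otimes l}-a^{\otimes l}$, so $\Delta_l$ is an augmented chain map. Let $\Delta_0$ be the augmentation.

Apply $\Delta_{l_j}$ to the $j$-th factor of $\mathcal C^{\otimes r}$, where $l_j$ is the number of indices $i$ with $j\in O_i$. Reordering the factors with the usual signs gives an augmented chain map
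$$\Delta:\mathcal C^{\otimes r}\to\mathcal C^{\otimes O_1}\otimes\dots\otimes\mathcal C^{\otimes O_N}.$$
For a cell $\sigma$, the chain $\Delta\sigma$ is a signed sum of terms $\sigma_1\otimes\dots\otimes\sigma_N$, where $\sigma_i$ is a face of the projection of $\sigma$ to $[0,1]^{O_i}$. Each term of $\Delta_l[a,a']$ contains just one edge. Consequently the sets of edge directions of $\sigma_1,\dots,\sigma_N$ are pairwise disjoint.

Second, let $c:\mathcal C^{\otimes r}\to\mathcal S(Y)$ be the composition of $\Delta$, of $c_1\otimes\dots\otimes c_N$ and of the cross product. It is an augmented chain map. Take $\sigma$ and $x\in|c(\sigma)|$ from Lemma 3.2. The support of a cross product lies in the product of the supports. So for one term of $\Delta\sigma$ we have $x_i\in|c_i(\sigma_i)|$ for all $i$.

Let $J_i\subset O_i$ be the set of edge directions of $\sigma_i$. These sets are pairwise disjoint, and $\dim\sigma_i=|J_i|$. By Lemmas 3.1 and 3.2, there are points $p_i\in[0,1]^{O_i}$ with
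$$\big|p_i-\Phi(x)|_{O_i}\big|<3\varepsilon,\qquad g_i(p_i,x_i)>\tau_{|J_i|}(g_i(p_i,\cdot))-\varepsilon.$$

Finally, let $\varepsilon\to0$. Pass to a subnet along which the sets $J_i$ are constant and $x\to\bar x$. Then $g_i(p_i,\cdot)\to g_i^{\bar x}$ uniformly, and Lemma 2.5 (iii) gives the first inequality in (3). The second is (1). □

**Remark 3.4.** A player with $J_i=\emptyset$ maximizes exactly. Thus, when the statistics are taken as given, at most $r$ players fail to maximize, and their total loss is bounded by a sum of at most $r$ of the numbers $b_k(g_i^{\bar x})$. The count $r$ is independent of $N$ and of the dimensions of the $Y_i$. The estimates in [1, 4, 22] have a similar form, but they rest on additive coupling and convex hulls.

We next deduce the inequality for scalar set-valued mappings.

**Theorem 3.5.** Let $F:X_0\times X_0\to2^R$ be continuous. Put $f=\max F$ and $f_x=f(x,\cdot)$.

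(i) If $\dim X_0=d<\infty$, there is $\bar x\in X_0$ with $f(\bar x,\bar x)\ge\tau_d(f_{\bar x})$.

(ii) If $X$ is locally convex, then for every $\varepsilon>0$ there are $x\in X_0$ and an integer $r$ with $f(x,x)\ge\tau_r(f_x)-\varepsilon$.

In both cases,
$$\min\bigcup_{x\in X_0}\max F(x,X_0)\ \le\ \max\bigcup_{x\in X_0}F(x,x)+\sup_{x\in X_0}\sum_{k\ge0}b_k(f_x).\tag{4}$$

*Proof.* Let $\pi$ be a continuous map of $X_0$ into a compact convex set $X_1\subset X_0$ of dimension at most $r$. Identify $X_1$ with a convex subset of $[0,1]^r$, and let $\rho:[0,1]^r\to X_1$ be a retraction. Apply Theorem 3.3 with $N=1$, $O_1=\{1,\dots,r\}$, $\Phi=\pi$ and $g_1(p,y)=f(\rho(p),y)$. It gives $y\in X_0$ such that
$$f(x,y)\ge\tau_r(f_x),\qquad\text{where }x=\pi(y).\tag{5}$$
Taking $\pi$ to be the identity proves (i).

For (ii), compactness provides a neighborhood $U$ of $0$ such that $|f(x,y)-f(x,x)|\le\varepsilon$ whenever $x-y\in U$. Since $X$ is locally convex, there is a Schauder projection, that is, a continuous map $\pi$ of $X_0$ into a polytope in $X_0$ with $\pi(y)-y\in U$ for all $y$. Now (5) gives (ii).

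Inequality (4) follows from (i) or (ii) together with (1). □

The next example shows that Theorem 3.5 is sharp for every choice of the intervals.

**Example 3.6.** Let $t_0\ge t_1\ge\dots\ge t_d$, $X_0=[-1,1]^d$ and
$$f(x,y)=t_d+\max_{1\le j\le d}\,(t_{j-1}-t_d)\min\{1,|x_j-y_j|\}.$$
For every $x$ we have $\max f_x=t_0$ and $f(x,x)=t_d$. For $t<t_d$ the set $\{f_x>t\}$ is $X_0$. For $t\ge t_d$ it has the form in Lemma 2.6 (ii), with $U_j\neq\emptyset$ iff $t<t_{j-1}$.

Hence every $k$-persistent interval of $f_x$ lies in $(t_{k+1},t_k)$ for $k<d$, and $b_k(f_x)\le t_k-t_{k+1}$. These bounds add up to $t_0-t_d$, so equality holds in (4).

With $t_k=1-k/d$, all bars have length at most $1/d$, while the gap equals $1$. So the sum in (4) cannot be replaced by a fixed multiple of its largest term.

Theorem 3.3 is sharp in the same way. Given disjoint sets $J_i\subset O_i$, let player $i$ play a copy of this example of dimension $|J_i|$, with the statistics in $J_i$ being the rescaled coordinates of $x_i$. Then all players incur their full losses at every profile.

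**Example 3.7.** Let $Y$ be the Euclidean unit ball of $R^d$, and let $g$ be a quadratic form with eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. Put $\lambda_{d+1}=0$. For $\lambda_{k+2}\le t<\lambda_{k+1}$, the set $\{g>t\}$ deforms onto the unit sphere in the span of the first $k+1$ eigenvectors. To see this, move radially to the unit sphere, then shrink the remaining coordinates while renormalizing. It follows that
$$\tau_k(g)=\lambda_{k+1},\qquad 0\le k\le d.$$
If such a form depends continuously on $r<d$ statistics, Theorem 3.3 bounds the loss by the spectral gap $\lambda_1-\lambda_{r+1}$ at $\bar x$. This gap can be arbitrarily small relative to $\lambda_1$. In contrast, the uniform distance from $g$ to any quasiconcave function is at least $\lambda_1/2$, since $g$ equals $\lambda_1$ at two opposite points and vanishes at the origin.

**Corollary 3.8.** Let $\dim Y_i=d_i<\infty$, let $u_i:Y_1\times\dots\times Y_N\to R$ be continuous, and put $m_i=\min\{d_i,\sum_{j\ne i}d_j\}$. Then there is a profile $\bar x$ such that
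$$\max_{y\in Y_i}u_i(y,\bar x_{-i})-u_i(\bar x)\le\sum_{k<m_i}b_k(u_i(\cdot,\bar x_{-i})),\qquad i=1,\dots,N.$$
In particular, if $f:Y_1\times Y_2\to R$ is continuous and $m=\min\{d_1,d_2\}$, then
$$\min_x\max_yf-\max_y\min_xf\le\sup_x\sum_{k<m}b_k(f(x,\cdot))+\sup_y\sum_{k<m}b_k(-f(\cdot,y)).\tag{6}$$

*Proof.* Embed each $Y_i$ in $[0,1]^{d_i}$, and extend the payoffs by means of retractions. Let $\Phi$ be the inclusion, and let $O_i$ consist of the coordinates of the other players. The first claim follows from Theorem 3.3 and Lemma 2.6 (i).

For (6), take $u_1=-f$ and $u_2=f$. The sum of the two losses is $\max_yf(\bar x_1,y)-\min_xf(x,\bar x_2)$, which is at least the left side of (6). □

**Remark 3.9.** Both sums in (6) are needed in full. Let $f'$ and $f''$ be functions as in Example 3.6, and put $f((x,x'),(y,y'))=f'(x,y)-f''(y',x')$. Since $f'$ and $f''$ are quasiconvex in each variable, Lemma 2.6 (iii) shows that the numbers $b_k$ of the maximizer are those of $f'$, and those of the minimizer are those of $f''$. The two gaps add, so equality holds in (6).

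## 4. Ky Fan minimax inequalities for set-valued mappings in ordered spaces

Throughout this section, $F:X_0\times X_0\to2^V$ and $L(x,z)$ is as in Definition 2.2. We begin by scalarizing along a polygonal line.

**Lemma 4.1.** Let $F$ and $w:X_0\to V$ be continuous. Let $\pi$ be a continuous map of $X_0$ into a compact convex subset of $X_0$ of dimension at most $r$. Let $c_0,\dots,c_{2r}\in V$ satisfy $c_j-c_{j+1}\in\mathrm{int}S$. Assume that, for all $x\in X_0$ and $k<r$,
$$L(x,w(x)+c_0)\ne\emptyset,\qquad L(x,w(x)+c_{2k})\subset_kL(x,w(x)+c_{2k+1}).$$
Then there is $y\in X_0$ such that $y\in L(x,w(x)+c_{2r})$ for $x=\pi(y)$.

*Proof.* Let $\gamma:R\to V$ satisfy $\gamma(-j)=c_j$, be affine between consecutive integers, and have slope $e$ outside $[-2r,0]$. Its finitely many slopes lie in $\mathrm{int}S$, so all are $\ge\kappa e$ for some $\kappa>0$. Put
$$\theta(z)=\max\{t:\gamma(t)\le z\}.$$
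Then $\theta(z)>t$ iff $z\in\gamma(t)+\mathrm{int}S$. If $-\delta e\le z-z'\le\delta e$, then $|\theta(z)-\theta(z')|\le\delta/\kappa$. Hence $\theta$ is continuous, and so is
$$f(x,y)=\max\theta(F(x,y)-w(x)).$$

We have $\{f_x>-j\}=L(x,w(x)+c_j)$. Thus $\tau_0(f_x)>0$. If $k<r$ and $\tau_k(f_x)>-2k$, then Lemma 2.5 (ii) gives $\tau_{k+1}(f_x)\ge-2k-1>-2(k+1)$. Therefore $\tau_r(f_x)>-2r$ for every $x$, and (5) gives the result. □

A hypothesis on the level sets may now be described by listing, in each degree $k$, the pairs of levels between which all $k$-dimensional holes must be filled. The next theorem decides which such lists are sufficient.

**Theorem 4.2.** Let $d\ge1$ and $u,v\in V$. Let $Z_0,\dots,Z_{d-1}$ be compact subsets of $\{(z,z')\in V\times V:z\ge z'\}$. The following are equivalent.

(a) For every nonempty compact convex $X_0\subset R^d$ and every continuous $F$ satisfying
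$$L(x,z)\subset_kL(x,z')\qquad\text{for all }x\in X_0,\ k<d,\ (z,z')\in Z_k,\tag{7}$$
we have
$$u\in\bigcap_{x\in X_0}\big(F(x,X_0)-\mathrm{int}S\big)\ \Longrightarrow\ v\in\bigcup_{x\in X_0}F(x,x)-\mathrm{int}S.\tag{8}$$

(b) There are pairs $(z_k,z_k')\in Z_k$, $0\le k<d$, such that
$$u\ge z_0\ge z_0'\ge z_1\ge z_1'\ge\dots\ge z_{d-1}\ge z_{d-1}'\ge v.$$

*Proof.* $(b)\Rightarrow(a)$. Put $w_0=u$, $w_d=v$ and $w_k=z_k$ for $0<k<d$. By (7), $L(x,w_k)\subset_kL(x,w_{k+1})$ for all $x$.

First, we show that for every $k<d$ and $\varepsilon>0$ there is $\varepsilon'\in(0,\varepsilon)$ with
$$L(x,w_k+\varepsilon e)\subset_kL(x,w_{k+1}+\varepsilon'e)\qquad\text{for all }x.\tag{9}$$
We use the identity $L(x,z+te)=\{y:\max h_{ez}(F(x,y))>t\}$, in which the function on the right is jointly continuous in $(x,y)$.

Fix $x$. By Lemma 2.6 (i), the image of $\tilde H_k(L(x,w_k+\frac\varepsilon2e))$ in $\tilde H_k(L(x,w_k+\frac\varepsilon3e))$ is spanned by finitely many cycles. They bound in $L(x,w_{k+1})$. Since chains have compact support, they bound in $L(x,w_{k+1}+2\eta e)$ for some $\eta\in(0,\varepsilon/6)$. For all $x'$ near $x$, it follows that
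$$L(x',w_k+\varepsilon e)\subset L(x,w_k+\tfrac\varepsilon2e)\subset_kL(x,w_{k+1}+2\eta e)\subset L(x',w_{k+1}+\eta e).$$
A finite cover of $X_0$ now yields (9).

Suppose that $u$ belongs to the intersection in (8). By compactness, there is $\varepsilon_0>0$ with $L(x,u+\varepsilon_0e)\neq\emptyset$ for all $x$. Given $\varepsilon_k$, take $\varepsilon_k'$ from (9) and put $\varepsilon_{k+1}=\varepsilon_k'/2$. Apply Lemma 4.1 with $r=d$, $w=0$, $\pi$ the identity, and
$$c_{2k}=w_k+\varepsilon_ke,\qquad c_{2k+1}=w_{k+1}+\varepsilon_k'e.$$
We obtain a point $y\in L(y,v+\varepsilon_de)\subset L(y,v)$, which proves (8).

$(a)\Rightarrow(b)$. Suppose that (b) fails. For $\delta>0$, define compact, possibly empty, sets by
$$Q_0=\{u\},\qquad Q_{k+1}=\{z':(z,z')\in Z_k\text{ for some }z\in Q_k+\delta e-S\}.$$
If $v\in Q_d+\delta e-S$, there are pairs in the $Z_k$ satisfying each inequality of (b) up to $\delta e$. If this held for all $\delta$, a cluster point in $Z_0\times\dots\times Z_{d-1}$ as $\delta\to0$ would satisfy (b). So we can fix $\delta$ with $v\notin Q_d+\delta e-S$. Put
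$$K_j=\delta e+\bigcup_{i=j}^dQ_i,\qquad D_j=K_j-\mathrm{int}S\qquad(0\le j\le d).$$
Then $D_0\supset\dots\supset D_d$, $u\in D_0$ and $v\notin D_d$. Since $K_0$ is compact, there is $T>0$ with $v+Te\notin D_0$. On $X_0=[-1,1]^d$, define
$$F(x,y)=K_d\cup\bigcup_{j=1}^d\Big(K_{j-1}-T\max\{0,1-|x_j-y_j|\}\,e\Big).$$
This mapping is continuous.

For every $x$ there is $y$ with $|x_1-y_1|\ge1$, and then $K_0\subset F(x,y)$. Hence $u$ belongs to the intersection in (8). On the other hand, $F(x,x)=K_d\cup(K_0-Te)$, so $v\notin F(x,x)-\mathrm{int}S$. Thus (8) fails.

It remains to verify (7). If $z\in D_d$, then $L(x,z)=X_0$. Otherwise $L(x,z)$ has the form in Lemma 2.6 (ii), with $U_j\ne\emptyset$ iff $z\in D_{j-1}$. Consequently, for $k<d$,
$$\tilde H_k(L(x,z))\neq0\ \Longrightarrow\ z\in D_k\setminus D_{k+1}.\tag{10}$$
Let $(z,z')\in Z_k$ and $\tilde H_k(L(x,z))\ne0$. By (10), $z\in Q_k+\delta e-S$. Hence $z'\in Q_{k+1}\subset D_{k+1}$, and (10) gives $\tilde H_k(L(x,z'))=0$. So (7) holds, and (a) fails. □

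In Theorem 3.5 the levels $\tau_k(f_x)$ depend on $x$. The following example shows that, for vector values, it is not enough to have a separate chain for each $x$.

**Example 4.3.** Let $S=R^2_+$, $X_0=[-1,1]^2$, $u=(1,1)$ and $v=(0,0)$. With $p=y-x$, put
$$F(x,y)=\{(2|p_1|,2|p_1|),\ (2p_2,1),\ (1,-2p_2)\}.$$
Then $L(x,u)=\{|p_1|>\frac12\}\ne\emptyset$, and
$$L(x,(1,0))=L(x,u)\cup\{p_2>\tfrac12\},\qquad L(x,(0,1))=L(x,u)\cup\{p_2<-\tfrac12\}.$$
By Lemma 2.6 (ii), the first of these sets is acyclic when $x_2\le0$, and the second when $x_2\ge0$. So every $x$ has an acyclic level set between $u$ and $v$. Nevertheless $L(x,v)=X_0\setminus\{x\}$, and (8) fails.

We now turn to inequalities with an additive error.

**Theorem 4.4.** Let $X$ be locally convex. Let $s,s_0,s_1,\dots\in S$ satisfy $s_0+\dots+s_k\le s$ for all $k$. Assume that:

(i) $F$ is continuous;

(ii) $L(x,z)\subset_kL(x,z-s_k)$ for all $x\in X_0$, $z\in V$ and $k\ge0$.

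Then
$$\bigcap_{x\in X_0}\big(F(x,X_0)-S\big)\subset\mathrm{Max}\bigcup_{x\in X_0}F(x,x)+s-S,\tag{11}$$
$$\mathrm{Max_w}\bigcup_{x\in X_0}F(x,x)+s\subset\mathrm{Min}\bigcup_{x\in X_0}\mathrm{Max_w}F(x,X_0)+V\setminus(-\mathrm{int}S),\tag{12}$$
and there exist $\bar x\in X_0$ and $\bar z\in F(\bar x,\bar x)$ such that
$$F(\bar x,X_0)\cap(\bar z+s+\mathrm{int}S)=\emptyset.\tag{13}$$

*Proof.* Fix $a\in V$. Put $m(x)=\max h_{ea}(F(x,X_0))$ and $w(x)=a+m(x)e$. We first find $\bar x\in X_0$ and $\bar z\in F(\bar x,\bar x)$ with
$$a+m(\bar x)e\le\bar z+s.\tag{14}$$

Let $\varepsilon>0$, and let $U$ be a neighborhood of $0$ in $X$. Take a Schauder projection $\pi$ for $U$, with values in a polytope of dimension $r$. Put $\eta=\varepsilon/(2r+1)$ and
$$c_0=-\eta e,\qquad c_{2k+1}=c_{2k}-s_k-\eta e,\qquad c_{2k+2}=c_{2k+1}-\eta e.$$
The hypotheses of Lemma 4.1 hold, and $c_{2r}\ge-s-\varepsilon e$. So there are $x,y\in X_0$ with $x-y\in U$ and
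$$\max h_{e0}(F(x,y)-w(x)+s)\ge-\varepsilon.$$
The left side is continuous in $(x,y)$. Letting $U$ shrink and $\varepsilon\to0$ along a convergent subnet, we obtain (14).

If $a$ belongs to the left side of (11), then $m(\bar x)\ge0$. Hence (14) and Lemma 2.3 (iv) give (11).

A point of $F(\bar x,X_0)\cap(\bar z+s+\mathrm{int}S)$ would, by (14), have $h_{ea}$-value greater than $m(\bar x)$. This is impossible, so (13) holds.

Finally, let $z\in\mathrm{Max_w}\bigcup_xF(x,x)$ and take $a=z+s$. Then (14) reads $z+m(\bar x)e\le\bar z$, which forces $m(\bar x)\le0$. Thus $F(\bar x,X_0)$ does not meet $a+\mathrm{int}S$. By Lemma 2.3, some $z'\in\mathrm{Min}\bigcup_x\mathrm{Max_w}F(x,X_0)$ lies below a point of $F(\bar x,X_0)$. Hence $a-z'\notin-\mathrm{int}S$, and (12) follows. □

**Remark 4.5.** If each $F(x,\cdot)$ is $S$-quasiconcave, we may take $s=s_k=0$. Then (12) is the conclusion of [26, Theorem 4.1]. Inclusion (11) implies [26, Theorem 4.8], whose condition (iii) places the minimax set inside the left side of (11). Statement (13) says that $\bar z\in\mathrm{Max_w}F(\bar x,X_0)$, which with Lemma 2.3 gives [26, Theorem 4.11]. So in locally convex spaces these three results are special cases of Theorem 4.4.

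Our last theorem keeps $S$-quasiconcavity but allows any increasing scalarization $\varphi$. The function $\max\varphi(F(x,\cdot))$ need not then be quasiconcave.

Let $\dim V=n<\infty$, and let $V_0$ be a linear hyperplane with $e\notin V_0$. For a continuous $F$, choose a compact convex $A\subset V_0$ such that all values of $F$ lie in $A+Re$. For $a\in A$, put
$$m(x,a)=\max h_{ea}(F(x,X_0)),\qquad\psi_x(a)=\varphi(a+m(x,a)e).$$
The points $a+m(x,a)e$ form the part of the weakly maximal frontier of $F(x,X_0)-S$ lying over $A$. Thus $\psi_x$ is $\varphi$ read along that frontier.

**Theorem 4.6.** Let $\dim V=n<\infty$; the space $X$ need not be locally convex. Assume that:

(i) $F$ is continuous;

(ii) $F(x,\cdot)$ is $S$-quasiconcave for every $x\in X_0$;

(iii) $\varphi:V\to R$ is continuous, and $z\le z'$ implies $\varphi(z)\le\varphi(z')$.

Then there is $\bar x\in X_0$ such that
$$\max\varphi(F(\bar x,X_0))\le\max\varphi(F(\bar x,\bar x))+\sum_{k<n-1}b_k(\psi_{\bar x}).\tag{15}$$

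*Proof.* Put
$$\mu(x,y,a)=\max h_{ea}(F(x,y)),\qquad G(x,y,a)=\varphi(a+\mu(x,y,a)e).$$
The function $G$ is continuous. By (ii) and (iii), it is quasiconcave in $y$, and $\max_yG(x,y,a)=\psi_x(a)$.

The point $a+\mu(x,y,a)e$ lies in $F(x,y)-S$. Conversely, each point of $F(x,y)$ has the form $a+te$ with $a\in A$ and $t\le\mu(x,y,a)$. Therefore
$$\max_{a\in A}G(x,y,a)=\max\varphi(F(x,y)),\qquad\max\psi_x=\max\varphi(F(x,X_0)).\tag{16}$$

Let $\varepsilon>0$. By compactness of $X_0\times A$, there is a polytope $X_\varepsilon\subset X_0$ such that
$$\psi_x^\varepsilon(a)=\max_{y\in X_\varepsilon}G(x,y,a)$$
differs from $\psi_x(a)$ by at most $\varepsilon$ on $X_0\times A$. Apply Theorem 3.5 (i) on $X_\varepsilon\times A$, of dimension $d$ say, to the function $((x,a'),(y,a))\mapsto G(x,y,a)$. Together with (16) and Lemma 2.6 (iii), it gives $x_\varepsilon\in X_\varepsilon$ with
$$\max\varphi(F(x_\varepsilon,x_\varepsilon))\ge\tau_d(\psi^\varepsilon_{x_\varepsilon})\ge\tau_{n-1}(\psi^\varepsilon_{x_\varepsilon}).$$
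The last inequality holds because $\dim A\le n-1$, so that $\tau_k$ is constant for $k\ge n-1$ by Lemma 2.6 (i).

Let $\varepsilon\to0$ along a subnet with $x_\varepsilon\to\bar x$. Then $\psi^\varepsilon_{x_\varepsilon}\to\psi_{\bar x}$ uniformly. By Lemma 2.5 (iii), $\max\varphi(F(\bar x,\bar x))\ge\tau_{n-1}(\psi_{\bar x})$. Now (1) and (16) give (15). □

**Remark 4.7.** (i) Suppose that $F(x,x)\subset z-S$ for all $x$, and take $\varphi=\xi_{ez}$. Then Theorem 4.6 gives $F(\bar x,X_0)\subset z+\beta e-S$, where $\beta$ is the sum in (15). In [26], the function $\xi_{ez}$ is used only under proper $S$-quasiconcavity. The number $\beta$ bounds the cost of assuming ordinary $S$-quasiconcavity instead.

(ii) Suppose that every $F(x,X_0)-S$ is convex, and let $\varphi$ be linear and positive on $S\setminus\{0\}$. Then each $\psi_x$ is concave, and the error in (15) vanishes. Hence $F(\bar x,\bar x)$ meets $\mathrm{Max}F(\bar x,X_0)$, and not merely $\mathrm{Max_w}F(\bar x,X_0)$.

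**Example 4.8.** Inequality (15) is sharp for every cone $S$ with $n\ge2$. Let $V_0$ be the kernel of a linear functional that is positive on $S\setminus\{0\}$, and identify $V_0$ with $R^d$, $d=n-1$. Write the function of Example 3.6 as $f(x,y)=\omega(y-x)$, where $\omega$ is Lipschitz on $V_0$. Put
$$X_0=[-1,1]^d,\qquad F(x,y)=\{y-x\},\qquad A=[-2,2]^d,\qquad\varphi(a+te)=\omega(a)+Ct.$$
Each $F(x,\cdot)$ is affine, hence $S$-quasiconcave. For $a+te\in S$, the norm of $a$ is bounded by a constant multiple of $t$, so $\varphi$ is increasing for large $C$.

When $a$ moves linearly to $y-x$, the point $a+\mu(x,y,a)e$ increases to $y-x$. So $\{G(x,\cdot,\cdot)>t\}$ deforms onto a copy of $\{f_x>t\}$, compatibly for all $t$. By Lemma 2.6 (iii), $b_k(\psi_x)=b_k(f_x)\le t_k-t_{k+1}$. The two maxima in (15) differ by $t_0-t_d$ at every point, so equality holds in (15).

**Remark 4.9.** For a continuous real-valued function which is quasiconcave in the second variable, (4), (11) and (15) reduce to the Ky Fan minimax inequality. Our proofs use joint continuity, so they do not cover the version in [10] that assumes only lower semicontinuity in the first variable. We have also not removed local convexity from Theorem 3.5 (ii) or Theorem 4.4.
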